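# On the smoothness of system identification for models that contract on average

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ribeiro et al. showed that the prediction error cost of a contractive model has Lipschitz and β-smoothness constants that are bounded in the data length $N$. We determine how far the contraction hypothesis can be weakened when the data are random. We consider smooth models on compact convex sets whose state Jacobians decay in the $q$-th moment. With a fixed initial state, the critical order is $d$, the smaller of the number of states and the number of parameters. For $q<d$, both constants can grow exponentially. For $q>d$, they are at most of order $1+N^{1/(q-d)-1}$ and $1+N^{2/(q-d)-1}$ in probability, and explicit examples show that these growth exponents cannot be lowered. We also obtain the corresponding rates for multiple shooting, which are sharp for intervals of at least logarithmic length. They show that multiple shooting can turn a cost with bounded constants into one whose constants grow like any prescribed power of $N$. Finally, for correctly specified and identifiable models, the order that separates exponential from polynomial growth is also the smallest one that guarantees consistency.

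## 1 Introduction

Fitting a recurrent model by a prediction error method leads to a non-convex optimization problem whose regularity depends on the model dynamics. Ribeiro, Tiels, Umenberger, Schön and Aguirre [1] quantified this dependence; see also [2]. If the state transition map has Lipschitz constant $L_h<1$, the Lipschitz constants of the cost and of its gradient stay bounded as the data length $N$ grows. If $L_h>1$, their bounds are $\mathcal O(L_h^{2N})$ and $\mathcal O(L_h^{3N})$. They recommend multiple shooting, which replaces $N$ in these bounds by the length of the longest simulation interval.

The constant $L_h$ is a worst case over states and inputs. A randomly excited model may expand in a small part of its state space and still forget perturbations quickly along typical trajectories. It is natural to hope that contraction on average, at every parameter value, is enough to keep the cost smooth.

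Earlier work does not settle this. The classical consistency theory [3] and recent finite-sample bounds [4] assume uniformly stable predictors. Straumann and Mikosch [5] and Wintenberger [6] allow contraction on average, but they take the supremum over states before averaging. Conditions that average first go back to Steinsaltz [7], and Flynn [8] uses them to differentiate stationary expected costs. Lyapunov exponents have been related to gradient growth and to the roughness of the loss in [9], [10]. A Lipschitz constant of the empirical cost, however, is a supremum over parameters taken after the data are drawn. It is sensitive to exceptional parameters that depend on the data.

This paper has three results.

1. For models that contract in the $q$-th moment, we find the worst-case growth of both constants (Theorem 1). The hope above fails in general, because the moment required grows with the dimension.
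2. We do the same for multiple shooting (Theorem 2). Its extra variables can create roughness that single shooting does not have (Corollary 3).
3. For correctly specified and identifiable models, we show that the threshold for polynomial growth is also the threshold for guaranteed consistency (Theorem 5).

Several ingredients are borrowed. Passing from moments of order above the dimension to uniform bounds is a standard device in estimation [11] and for stochastic flows [12]. Li [13] relates the order of moment stability of a flow to the topology of the state space. Power laws produced by rare runs of expansion go back to Kesten [14]. McGoff and Nobel [15] showed that least squares can be inconsistent for model families rich enough to follow the noise. To our knowledge, the thresholds, the exponents and the matching examples given here are new.

## 2 Prediction error methods with random data

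### 2.1 State-space framework

As in [1], the prediction model and the cost are

$$
x[k]=h(x[k-1],z[k];\theta),\qquad \hat y[k]=g(x[k],z[k];\theta),\qquad V=\frac1N\sum_{k=1}^N\|y[k]-\hat y[k]\|^2 .
$$

Here $z[k]$ collects measured inputs and past measured outputs. States and parameters lie in compact convex sets $\Omega_x\subset\mathbb R^{N_x}$ and $\Omega_\theta\subset\mathbb R^{N_\theta}$ with non-empty interiors. The dimensions $N_x,N_\theta\ge1$ are arbitrary, and we write

$$d=\min(N_x,N_\theta).$$

The following assumptions hold throughout.

- The map $h$ takes values in $\Omega_x$.
- The maps $h$ and $g$ are measurable in $z$ and $C^2$ in $(x,\theta)$. They and their first two derivatives are bounded uniformly in $(x,z,\theta)$.
- The process $z[k]$, $k\ge1$, is adapted to a filtration $(\mathcal F_k)$, and $\sup_k\mathbb E\|y[k]\|^s<\infty$ for every $s>0$.

Neither independence nor stationarity is assumed.

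### 2.2 Initial conditions

We index the formulations of [1] by the number $M$ of initial states that are optimization variables, and we write $V^M$ for the cost.

- $M=0$ is single shooting from a fixed deterministic state $x_0$.
- $M=1$ is single shooting with $x_0$ estimated.
- $M\ge2$ is multiple shooting. The times $1,\dots,N$ are split deterministically into $M$ intervals, and each interval is simulated from its own initial state. Equality constraints join the pieces, so the global solutions are those of the case $M=1$ [1, Section 4].

The length of the longest interval is $\Delta m_{\max}$. For $r\in\{1,2\}$, let

$$L_r=\max_{\Omega_\theta\times\Omega_x^M}\|\nabla^rV^M\| .$$

Thus $L_1$ is the Lipschitz constant of the cost and $L_2$ is its β-smoothness constant. As in [1], the maximum includes points that violate the joining constraints.

For a sequence of random variables, $X\lesssim a$ means that $X/a$ is bounded in probability as $N\to\infty$. The notation $X\gtrsim a$ means that $\lim_{\kappa\downarrow0}\limsup_N\mathbb P(X<\kappa a)=0$.

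### 2.3 Contraction in the q-th moment

Let $\Phi_{j,k}(x,\theta)$ be the state at time $k$ when $x[j]=x$.

**Definition.** For $q>0$, the model is *$q$-contractive* if there are $C<\infty$ and $\rho<1$ such that, for all $j\le k$ and all $(x,\theta)\in\Omega_x\times\Omega_\theta$,

$$
\mathbb E\big[\,\|\partial_x\Phi_{j,k}(x,\theta)\|^q\,\big|\,\mathcal F_j\big]\le C\rho^{k-j}\quad\text{almost surely.}\tag{1}
$$

The case $q=2$ is mean-square contraction. A model with $L_h<1$ satisfies (1) for every $q$. By Jensen's inequality, the condition weakens as $q$ decreases.

The condition is also open in $q$. Indeed, $\|\partial_x\Phi_{j,k}\|\le L_h^{k-j}$, so (1) holds at order $p>q$ with rate $\rho L_h^{p-q}$. This rate is below one when $p$ is close to $q$.

Our lower bounds use a restricted class of examples. A *test problem* is a $C^\infty$ output error model, independent of $N$, driven by a bounded i.i.d. input. Its data are generated by the model itself and corrupted by independent white Gaussian noise of any fixed variance $\sigma^2>0$.

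## 3 Smoothness with a fixed initial state

The first theorem gives the growth of both constants in terms of $q$ and $d$.

**Theorem 1.** *Let $M=0$ and $r\in\{1,2\}$.*

*(a) If $q>d$, every $q$-contractive model satisfies*
$$L_r\lesssim 1+N^{\frac r{q-d}-1}.$$

*(b) For every $q>d$ and $\varepsilon>0$, there is a $q$-contractive test problem with*
$$L_r\gtrsim N^{\frac r{q-d}-1-\varepsilon}.$$

*(c) For every $q<d$, there is a $q$-contractive test problem with gain $R=\sup\|\partial_xh\|>1$ and*
$$L_r\gtrsim R^{rN}/N .$$

**Proof.** See Appendices A and B.

At $q=d$, openness and part (a) give polynomial growth. Part (b), applied at orders slightly above $d$, shows that the degree can be arbitrarily large. Table 1 collects the cases.

| Order of contraction | $L_1$ | $L_2$ |
|---|---|---|
| $q<d$ | exponential | exponential |
| $q=d$ | polynomial, any degree | polynomial, any degree |
| $d<q<d+1$ | $N^{1/(q-d)-1}$ | $N^{2/(q-d)-1}$ |
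| $d+1\le q<d+2$ | bounded | $N^{2/(q-d)-1}$ |
| $q\ge d+2$ | bounded | bounded |

**Table 1.** Worst-case growth in probability over $q$-contractive models with $M=0$. The powers of $N$ are attained up to an arbitrarily small loss in the exponent.

Thus the $\mathcal O(1)$ bounds of [1] hold in probability under contraction of order $d+1$ for the cost and of order $d+2$ for its gradient. No smaller order suffices.

Below order $d$, contraction on average can give no improvement at all. Every model with gain $R>1$ satisfies $L_r\lesssim R^{rN}/N$ under our assumptions (Appendix A.1), and part (c) attains this bound.

The effect is invisible at parameters chosen in advance. If $q\ge r$, then $\|\nabla^rV^0(\theta)\|\lesssim1$ for each fixed $\theta$ (Appendix A.1). A mean-square contractive model with three states and three parameters therefore has bounded gradient and Hessian in probability at every fixed parameter, although its Lipschitz constant may be exponential.

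## 4 Multiple shooting

Free initial states give the maximum defining $L_r$ more directions in which to find an unstable trajectory. The critical order then becomes $N_x$.

**Theorem 2.** *Let $r\in\{1,2\}$, and consider any sequence of partitions into $M=M(N)\ge1$ intervals.*

*(a) If $q>N_x$, every $q$-contractive model satisfies*
$$L_r\lesssim 1+N^{\frac r{q-d}-1}+\frac1N\,M^{\frac r{q-N_x}}.$$

*(b) Let $q>N_x$ and $\varepsilon>0$, and suppose that all intervals have length at least $2+\log N$ for large $N$. There is a $q$-contractive test problem with $L_r\gtrsim N^{r/(q-d)-1-\varepsilon}$. If $M\to\infty$, there is also one with $L_r\gtrsim M^{r/(q-N_x)-\varepsilon}/N$.*

*(c) Let $q<N_x$ and $\Delta m_{\max}\ge2$. There is a $q$-contractive test problem with gain $R>1$ and $L_r\gtrsim R^{r\Delta m_{\max}}/N$.*

**Proof.** See Appendices A and B.

As before, growth is at most polynomial at $q=N_x$. For $q>N_x$, intervals of length at least $2+\log N$ do not reduce the worst-case exponent of single shooting. They add a term that grows with their number, and this term can dominate.

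**Corollary 3.** *Let $N_x\ge N_\theta+2$ and $A>0$. There is a test problem with the following two properties.*

- *Single shooting has $L_1,L_2\lesssim1$, whether the initial state is fixed or estimated.*
- *Multiple shooting with $\lfloor\sqrt N\rfloor$ intervals, whose lengths differ by at most one, has $L_1,L_2\gtrsim N^A$.*

**Proof.** Take the second problem of Theorem 2(b), with $q=N_x+1/(2A+3)$ and $\varepsilon=1$. The construction serves both values of $r$, and it gives $L_r\gtrsim M^{2A+2}/N$. Since $q-d>2$, Theorems 1(a) and 2(a) give bounded constants for $M\le1$. ∎

This agrees with the bound in [1], which is exponential in $\Delta m_{\max}$. It shows that lowering that bound need not lower the constants themselves.

## 5 Examples attaining the bounds

All our lower bounds come from one family, in which the parameter is an unknown input offset.

### 5.1 A model with two narrow expanding regions

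Let $\phi:[0,\infty)\to[0,15]$ be smooth, with $|\phi'|\le1$, $\phi(t)=t$ on $[0,10]$ and $\phi=0$ on $[30,\infty)$. For $n\in\{d,N_x\}$, define $\psi(w)=\phi(\|w\|)\,w/\|w\|$ on $\mathbb R^n$, with $\psi(0)=0$. This map is smooth and 1-Lipschitz, and it is the identity on the ball of radius 10.

Let $e_1$ denote the first unit vector. Let $B$ be the $n\times N_\theta$ matrix with ones on the diagonal and zeros elsewhere. For $R\ge100$ and $U\ge1$, the model is

$$
x[k]=f(x[k-1])+B\theta+u[k],\qquad \hat y[k]=x[k],\qquad f(x)=\psi(Rx)+\psi\big(R(x-e_1)\big).\tag{2}
$$

The inputs $z[k]=u[k]$ are independent and uniform on the centered ball of radius $U$. The sets $\Omega_\theta$ and $\Omega_x$ are the centered balls of radii $20$ and $U+35$. If $n<N_x$, we append states in $[-1,1]$ that are set to zero at every step and affect nothing else.

The data are generated with $\theta^*=19e_1$ and $x_0=2e_1$, and noise $v[k]\sim\mathcal N(0,\sigma^2I)$ is added to the output. The σ-field $\mathcal F_k$ is generated by $u[1],\dots,u[k]$ and $v[1],\dots,v[k-1]$.

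The map $f$ vanishes outside two disjoint balls of radius $30/R$, centered at $0$ and $e_1$. We call them the *windows*. We have $\|f\|\le15$ and $\sup\|Df\|=R$, and $f(x)=0$ whenever $\|x\|\ge2$.

Fix a parameter and a starting state. Given $\mathcal F_{k-1}$, the state $x[k]$ is uniform on a ball of radius $U$. It therefore lies in a window with probability at most $\pi=2\,(30/(RU))^n$. Successive conditioning gives, for $k>j$,

$$\mathbb E\big[\|\partial_x\Phi_{j,k}\|^q\,\big|\,\mathcal F_j\big]\le R^q(\pi R^q)^{k-j-1}.$$

Hence the model is $q$-contractive in each of the following regimes.

- **Regime I ($q<n$).** Take $U=1$ and $R$ so large that $\pi R^q=2\cdot30^nR^{q-n}\le1/4$.
- **Regime II ($q>n$).** Take $U=100R^{(q-n)/n}$, so that $\pi R^q=2(0.3)^n<1$.

### 5.2 Exceptional trajectories

Typical trajectories rarely enter a window. Once the input is known, however, the optimization variables can be tuned to keep the trajectory inside the windows.

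**Lemma 4.** *Let $\ell\ge1$, let the times $j+1,\dots,j+\ell$ lie in one simulation interval, and suppose that $\|u[j+t]\|\le1$ for $1\le t\le\ell$. Assume that either*

*(i) $n\le N_\theta$ and $f(x[j])=0$ for every $\theta$, or*

*(ii) $x[j]$ is an optimization variable.*

*Let $\omega_1,\dots,\omega_{\ell-1}\in\{0,1\}$ and $\|w\|\le2$. Then the optimization variables can be chosen, with $\|\theta\|\le3$, so that*

$$\|x[j+t]-\omega_te_1\|\le6/R\quad(1\le t<\ell),\qquad x[j+\ell]=w.$$

**Proof.** Put $\omega_0=0$. For $\|\theta\|\le3$, define backwards

$$w_\ell=w,\qquad w_t=\omega_te_1+\frac{w_{t+1}-B\theta-u[j+t+1]}R\quad(0\le t<\ell).$$

By induction, $\|w_t-\omega_te_1\|\le6/R$ and $\|w_t\|\le2$. Thus $f(w_t)=R(w_t-\omega_te_1)$, and the points $w_t$ satisfy the recursion (2).

In case (ii), take $\theta=0$ and $x[j]=w_0$.

In case (i), the continuous map $\theta\mapsto B^T(w_1(\theta)-u[j+1])$ sends the ball of radius 3 into itself. By Brouwer's theorem, it has a fixed point. Since $BB^T=I$, this point gives $x[j+1]=B\theta+u[j+1]=w_1$. ∎

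In Regime I, case (ii) shows that $\Phi_{0,k}(\cdot,0)$ has Lipschitz constant $R^k$ for every input sequence. The contraction conditions of [1], [5], [6] therefore fail at every horizon. Theorem 1(a) nevertheless applies when $N_\theta<q<n=N_x$.

## 6 Asymptotic properties

Exceptional trajectories can also attract the global minimum of the cost.

We call the model *correctly specified* if $y[k]=\hat y_*[k]+v[k]$, where $\hat y_*$ is the prediction at $(\theta^*,x_0)$, the noise $v[k]$ is $\mathcal F_{k+1}$-measurable, and $\mathbb E[v[k]\mid\mathcal F_k]=0$. For predictions started from $x_0$, let

$$V_*(\theta)=\frac1N\sum_{k=1}^N\|\hat y[k]-\hat y_*[k]\|^2.$$

We call the model *identifiable* if there is a continuous function $c$, positive on $\Omega_\theta\setminus\{\theta^*\}$, such that $\mathbb P(V_*(\theta)\ge c(\theta))\to1$ for each fixed $\theta$.

**Theorem 5.** *Let $\hat\theta$ be the parameter part of a measurable global solution of the estimation problem. Put $q_0=d$ if $M=0$, and $q_0=N_x$ if $M\ge1$.*

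*(a) If $q\ge q_0$, then $\hat\theta\to\theta^*$ in probability for every correctly specified, identifiable, $q$-contractive model.*

*(b) If $q<q_0$, there is an identifiable $q$-contractive test problem such that, for every $\sigma>0$, almost surely $\|\hat\theta-\theta^*\|\ge1$ for all large $N$.*

**Proof.** See Appendix C.

When $N_\theta\le q<N_x$, both parts apply to the same test problem. Its parameter is estimated consistently if the initial state is fixed. It is estimated inconsistently if the initial state is optimized, whether by single or by multiple shooting.

## 7 Conclusion

With random data, uniform contraction can be replaced by contraction in a finite moment. The order needed depends on how many directions the optimization variables offer for steering the state. With a fixed initial state, order $d$ guarantees polynomial growth, order $d+1$ a bounded Lipschitz constant, and order $d+2$ a bounded β-smoothness constant. Free initial states raise the first threshold to $N_x$.

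These results are sharp over the class of $q$-contractive models, and a particular model may behave better. The multiple shooting bounds concern its objective function. They do not determine the running time of a constrained solver.

## Appendix A. Proofs of the upper bounds

### A.1 Preliminary results

For $s>0$, write $|X|_s=(\mathbb E|X|^s)^{1/s}$. We use Hölder's inequality and the inequality

$$\Big|\sum_iX_i\Big|_s^{\min(s,1)}\le\sum_i|X_i|_s^{\min(s,1)}.\tag{3}$$

The constants $C<\infty$ and $\gamma<1$ may change from line to line. They do not depend on time indices or on the partition.

Let $q\ge1$. By openness, fix $p>q$ such that the model is $p$-contractive. Choose $\eta\in(0,1/4]$. If $p>N_x$, take it so small that

$$(4\eta)^{p-N_x}\,6^{N_x}<1.\tag{4}$$

Choose an integer $T\ge1$ such that the right side of (1), at order $p$, is at most $\eta^p$ when $k-j=T$.

Consider a simulation that starts at time $t_0$, and group its steps into blocks:

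$$H_b=\Phi_{t_0+(b-1)T,\;t_0+bT},\qquad \mathcal G_b=\mathcal F_{t_0+bT},\qquad a_b(x,\theta)=\|\partial_xH_b(x,\theta)\|+\eta .$$

Let $K\ge1$ bound the first two derivatives of every $\Phi_{j,k}$ with $k-j\le T$. Then $a_b$ is $K$-Lipschitz and $\log a_b$ is $(K/\eta)$-Lipschitz. By Minkowski's inequality,

$$\mathbb E[a_b(x,\theta)^p\mid\mathcal G_{b-1}]\le(2\eta)^p.\tag{5}$$

Approximation by simple random variables extends (5) to every $\mathcal G_{b-1}$-measurable $x$.

Let $\xi_0=\xi$ and $\xi_b=H_b(\xi_{b-1},\theta)$. Define

$$W_{i,k}(\xi,\theta)=\prod_{b=i+1}^ka_b(\xi_{b-1},\theta),\qquad G_k=\sum_{i=0}^kW_{i,k},$$

with $W_{k,k}=1$. Thus $G_k=a_kG_{k-1}+1$. For fixed $(\xi,\theta)$, inequality (5) gives

$$|W_{i,k}|_p\le2^{-(k-i)},\qquad |G_k|_p\le2.\tag{6}$$

Let $D_k$ and $D_k'$ be the first and second derivatives of $\xi_k$ with respect to $(\xi,\theta)$. The chain rule gives

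$$\|D_k\|\le a_k\|D_{k-1}\|+K,\qquad \|D_k'\|\le a_k\|D_{k-1}'\|+K(1+\|D_{k-1}\|)^2,$$

with $\|D_0\|=1$ and $D_0'=0$. Hence $\|D_k\|\le KG_k$. Since $1\le G_{j-1}\le G_j/\eta$, we also have

$$G_k^2+\|D_k'\|\le C\sum_{j=0}^kW_{j,k}G_j^2\le2C\sum_{0\le i\le i'\le j\le k}W_{i,k}W_{i',j}.$$

The last step expands $G_j^2$, orders the two indices, and uses $W_{i,j}W_{j,k}=W_{i,k}$. Set

$$P^{(1)}_{i,k}=W_{i,k},\qquad P^{(2)}_{i,k}=W_{i,k}\sum_{i\le i'\le j\le k}W_{i',j}.$$

For a time $t>t_0$, let $k=\lfloor(t-t_0)/T\rfloor$. The prediction $\hat y[t]$ is a bounded function of $(\xi_k,\theta)$ with bounded first and second derivatives. Therefore

$$\Big\|\nabla^r\,\|y[t]-\hat y[t]\|^2\Big\|\le C(1+\|y[t]\|)\sum_{i=0}^kP^{(r)}_{i,k}.\tag{7}$$

The two facts quoted after Table 1 follow.

- If $q\ge r$, then (6) and Hölder's inequality bound the mean of (7) at each fixed point.
- For any model with gain $R>1$, the derivation of (7) is valid with $T=1$ and $a_b\equiv R$. The sum in (7) is then $\mathcal O(R^{rk})$, so $\mathbb EL_r=\mathcal O(R^{rN}/N)$ for $M=0$.

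### A.2 Uniform decay of Jacobian products

Fix a deterministic $\xi^\circ\in\Omega_x$, equal to $x_0$ when $M=0$. Put

$$\overline W_{i,k}=\max_{\xi,\theta}W_{i,k}(\xi,\theta),\qquad W^\circ_{i,k}=\max_\theta W_{i,k}(\xi^\circ,\theta).$$

**Lemma 6.**

*(a) If $0<s<p-N_x$, then $|\overline W_{i,k}|_s\le C\gamma^{k-i}$.*

*(b) If $0<s<p-d$, then $|W^\circ_{i,k}|_s\le C\gamma^{k-i}$.*

**Proof.** (a) We prove the bound at $s=p-N_x$, which implies it for smaller $s$.

Let $\delta=\eta/(2K)$, and let $\mathcal S$ be a maximal $\delta$-separated subset of $\Omega_x$. Cover $\Omega_\theta$ by finitely many balls of radius $\delta/K$ with centers in $\Omega_\theta$. It suffices to treat one ball, with center $\bar\theta$.

Write $\alpha_b(w)=a_b(w,\bar\theta)$. Call $w'\in\mathcal S$ a *successor* of $w\in\mathcal S$ at step $b$ if

$$\|w'-H_b(w,\bar\theta)\|\le(2+\alpha_b(w))\,\delta .$$

By a volume comparison, $w$ has at most $(5+2\alpha_b(w))^{N_x}$ successors.

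Take any trajectory with $\|\theta-\bar\theta\|\le\delta/K$, and choose $w_b\in\mathcal S$ within distance $\delta$ of $\xi_b$. On the segment from $w_{b-1}$ to $\xi_{b-1}$, we have $\|\partial_xH_b(\cdot,\bar\theta)\|\le\alpha_b(w_{b-1})$. Consequently,

$$\|w_b-H_b(w_{b-1},\bar\theta)\|\le\delta+K\|\theta-\bar\theta\|+\alpha_b(w_{b-1})\,\delta,$$

so $w_b$ is a successor of $w_{b-1}$. Moreover,

$$a_b(\xi_{b-1},\theta)\le\alpha_b(w_{b-1})+\eta\le2\alpha_b(w_{b-1}).$$

Simultaneously for all such trajectories, it follows that

$$W_{i,k}^s\le\sum_{(w_i,\dots,w_k)}\ \prod_{b=i+1}^k\big(2\alpha_b(w_{b-1})\big)^s,$$

where the sum runs over all chains of successors. The chains up to step $b-1$ and their weights are $\mathcal G_{b-1}$-measurable. Since $s+N_x=p$, Hölder's inequality and (5) give, for each $w\in\mathcal S$,

$$\mathbb E\big[(2\alpha_b(w))^s(5+2\alpha_b(w))^{N_x}\,\big|\,\mathcal G_{b-1}\big]\le(4\eta)^s(5+4\eta)^{N_x}.$$

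By (4), the right side is a constant $\gamma<1$. The sum over chains therefore has mean at most $|\mathcal S|\gamma^{k-i}$.

(b) If $d=N_x$, the claim follows from (a). Otherwise, $\mu=p-s$ exceeds $N_\theta$. Morrey's inequality [16] states that every Lipschitz function $F$ on the convex body $\Omega_\theta$ then satisfies

$$\max|F|^\mu\le C\int_{\Omega_\theta}\big(|F|^\mu+\|\nabla F\|^\mu\big)\,d\theta .$$

Apply it to $F=W_{i,k}(\xi^\circ,\cdot)^{s/\mu}$, which is Lipschitz because $a_b\ge\eta$. Almost everywhere,

$$\|\nabla_\theta\log W_{i,k}\|\le\frac K\eta\sum_{b=i}^{k-1}(1+\|D_b\|)\le C\sum_{b=i}^{k-1}G_b.$$

Fubini's theorem, Hölder's inequality with $s+\mu=p$, and (6) now give

$$\mathbb E(W^\circ_{i,k})^s\le C\int_{\Omega_\theta}\mathbb E\Big[W_{i,k}^s\Big(1+\sum_{b=i}^{k-1}G_b\Big)^\mu\Big]d\theta\le C\,2^{-s(k-i)}\big(1+2(k-i)\big)^\mu .$$

The right side decays geometrically. ∎

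Fix $r$, and define $\overline P_{i,k}$ and $P^\circ_{i,k}$ from $P^{(r)}_{i,k}$ by the same maxima. The sum in $P^{(2)}_{i,k}$ has at most $(k-i+1)^2$ terms. Lemma 6, Hölder's inequality and (3) therefore give

$$|\overline P_{i,k}|_{s/r}\le C\gamma^{k-i}\quad(0<s<p-N_x),\qquad |P^\circ_{i,k}|_{s/r}\le C\gamma^{k-i}\quad(0<s<p-d).\tag{8}$$

### A.3 Proof of Theorem 1(a)

Let $\nu=(q-d)/r$. With $k$ as in (7), put

$$Z_t=(1+\|y[t]\|)\sum_{i=0}^kP^\circ_{i,k}.$$

Apply (8) with $s\in(q-d,\,p-d)$. Since all moments of $y[t]$ are bounded, we obtain $|Z_t|_\nu\le C$. By (3),

$$\Big|\sum_{t=1}^NZ_t\Big|_\nu\le C(N+N^{1/\nu}).\tag{9}$$

By (7), $L_r\le\frac CN\sum_tZ_t$. Markov's inequality completes the proof. ∎

### A.4 Proof of Theorem 2(a)

We show that a free initial state matters only near the beginning of its interval. Fix one interval. Since $\|\partial\xi_b/\partial\xi\|\le W_{0,b}$ and $\Omega_x$ is convex,

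$$\|\xi_b(\xi,\theta)-\xi_b(\xi^\circ,\theta)\|\le\operatorname{diam}(\Omega_x)\,\overline W_{0,b}.\tag{10}$$

Let

$$\Gamma_i=\frac K\eta\operatorname{diam}(\Omega_x)\sum_{b\ge i}\overline W_{0,b}.$$

Lemma 6(a), (3) and Markov's inequality give $\mathbb P(\Gamma_i>1)\le C\gamma^i$. The Lipschitz bound on $\log a_b$ and (10) give

$$W_{i',j}(\xi,\theta)\le\exp(\Gamma_i)\,W_{i',j}(\xi^\circ,\theta)\qquad(i\le i'\le j).$$

Hence, for all $(\xi,\theta)$,

$$P^{(r)}_{i,k}(\xi,\theta)\le\exp(2)\,P^\circ_{i,k}+\mathbf 1\{\Gamma_i>1\}\,\overline P_{i,k}.$$

Let $\nu'=(q-N_x)/r$, and apply (8) with $s\in(q-N_x,\,p-N_x)$. Hölder's inequality gives

$$\big|(1+\|y[t]\|)\,\mathbf 1\{\Gamma_i>1\}\,\overline P_{i,k}\big|_{\nu'}\le C\gamma^i\gamma^{k-i}=C\gamma^k.$$

Let $Y$ be the sum of these variables over $i\le k$ and over all times $t$ in the interval. Each $k$ corresponds to at most $T$ times, so (3) gives $|Y|_{\nu'}\le C$, whatever the length of the interval.

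Define $Z_t$ within each interval, and let $Y_l$ be the variable $Y$ of the $l$-th interval. Summing (7) yields

$$L_r\le\frac CN\Big(\sum_{t=1}^NZ_t+\sum_{l=1}^MY_l\Big).$$

The first sum obeys (9). Likewise, $|\sum_lY_l|_{\nu'}\le C(M+M^{1/\nu'})$. Since $M\le N$, the claim follows. ∎

## Appendix B. Proofs of the lower bounds

### B.1 From a run of small inputs to a large derivative

Condition on the input. Suppose that Lemma 4 applies to a run of length $\ell$, and that time $j+\ell+1$ lies in the same interval. Choose all $\omega_t=0$ and a target $w$ in the window at the origin. Let $\partial$ denote differentiation with respect to $\theta_1$ at the resulting point.

In both cases of the lemma, $x[j+1]$ is affine in $\theta_1$ with slope $e_1$. Near $x[j+1],\dots,x[j+\ell-1]$, the map $f$ is multiplication by $R$. Thus $x[j+\ell]$ is locally affine in $\theta_1$ with slope $Se_1$, where $S=1+R+\dots+R^{\ell-1}$. One more step gives

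$$\partial x[j+\ell+1]=SR\,(\partial_1\psi)(Rw)+e_1,\qquad \partial^2x[j+\ell+1]=S^2R^2\,(\partial_1^2\psi)(Rw).$$

For $r=1$, take $w=0$. For $r=2$, take $w=w^\circ/R$, where $\partial_1^2\psi(w^\circ)\ne0$. Such a point exists because $\phi$ is not affine. In either case,

$$\|\partial^r\hat y[j+\ell+1]\|\ge c_0R^{r\ell},$$

with $c_0>0$ depending only on $\psi$.

It remains to exclude cancellation between different times. The chosen point depends only on the input. Hence $\partial^rV^M$ is a function of the input minus

$$\frac2N\sum_{k=1}^Nv[k]^T\partial^r\hat y[k].$$

Given the input, $\partial^rV^M$ is therefore Gaussian, with standard deviation at least $2c_0\sigma R^{r\ell}/N$. Bounding its density gives, for every input containing such a run,

$$\mathbb P\big(L_r<\kappa R^{r\ell}/N\;\big|\;u\big)\le\frac{\kappa}{c_0\sigma}\qquad(\kappa>0).\tag{11}$$

### B.2 Proof of Theorems 1(c) and 2(c)

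Use Regime I, in which every input has norm at most one.

For Theorem 1(c), take $n=d$, $j=0$ and $\ell=N-1$. Case (i) of Lemma 4 applies because $f(x_0)=0$.

For Theorem 2(c), take $n=N_x$. Apply case (ii) at the start of a longest interval, with $\ell=\Delta m_{\max}-1$.

Both claims now follow from (11). ∎

### B.3 Proof of Theorems 1(b) and 2(b)

Use Regime II, where $n\log U=n\log100+(q-n)\log R$. Choose $\delta\in(0,1)$ small and $R$ large, so that

$$\frac{r(1-\delta)\log R}{n\log U}\ge\frac r{q-n}-\varepsilon\qquad(r=1,2).\tag{12}$$

*The power of $N$.* Take $n=d$ and

$$\ell=\Big\lfloor\frac{(1-\delta)\log N}{n\log U}\Big\rfloor\le\log N.$$

For large $N$, the simulation intervals contain at least $N/(2\ell+4)$ disjoint groups of consecutive times $j,\dots,j+\ell+1$, each within one interval. Call a group *good* if $\|u[j]\|\ge37$ and the next $\ell$ inputs have norm at most one.

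These events are independent. Since $U\ge100$, each has probability at least $U^{-n\ell}/2\ge N^{\delta-1}/2$. The probability that no group is good is therefore at most $\exp(-N^\delta/(4\ell+8))$, which tends to zero.

In a good group, $\|x[j]\|\ge37-15-20=2$ for all values of the optimization variables. Thus $f(x[j])=0$, and case (i) of Lemma 4 applies. By (12),

$$R^{r\ell}\ge R^{-r}N^{r/(q-d)-\varepsilon}.$$

Inequality (11) now proves Theorem 1(b) and the first claim of Theorem 2(b).

*The power of $M$.* Take $n=N_x$ and $\ell=\lfloor(1-\delta)\log M/(n\log U)\rfloor$. Independently for each interval, its first $\ell$ inputs all have norm at most one with probability $U^{-n\ell}\ge M^{\delta-1}$. Some interval has this property with probability at least $1-\exp(-M^\delta)$.

Case (ii) of Lemma 4 applies to that interval. By (12), $R^{r\ell}\ge R^{-r}M^{r/(q-N_x)-\varepsilon}$, and (11) proves the second claim. ∎

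## Appendix C. Proof of Theorem 5

Multiple shooting has the same global solutions as the case $M=1$, so we need only consider $M\le1$.

### C.1 Consistency

Choose $p>q\ge q_0$ as in Appendix A, and take $t_0=0$ and $\xi^\circ=x_0$. By Lemma 6(b), the prediction $\hat y[t]$ has a Lipschitz constant $\Lambda_t$ in $\theta$ with $|\Lambda_t|_s\le C$ for some $s\in(0,2]$. Predictions are bounded, so the Cauchy–Schwarz inequality gives

$$
\mathbb E\max_{\|\theta-\theta'\|\le\delta}|V^0(\theta)-V^0(\theta')|\le\frac CN\sum_{t=1}^N\mathbb E\big[(1+\|y[t]\|)\min(1,\delta\Lambda_t)\big]\le C\delta^{s/2}.\tag{13}
$$

For fixed $\theta$,

$$V^0(\theta)-V^0(\theta^*)=V_*(\theta)-\frac2N\sum_{k=1}^Nv[k]^T(\hat y[k]-\hat y_*[k]).$$

The last term is an average of martingale differences with bounded variances, so it tends to zero in probability.

Fix $\varepsilon>0$ such that $\Theta_\varepsilon=\{\theta\in\Omega_\theta:\|\theta-\theta^*\|\ge\varepsilon\}$ is non-empty. Let $c_\varepsilon>0$ be the minimum of $c$ on this set. Apply identifiability at the points of a finite $\delta$-net of $\Theta_\varepsilon$, and apply (13) between them. This gives

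$$\limsup_N\ \mathbb P\Big(\min_{\Theta_\varepsilon}V^0-V^0(\theta^*)<c_\varepsilon/2\Big)\le C\delta^{s/2}/c_\varepsilon .$$

Letting $\delta\to0$ proves the claim for $M=0$.

For $M=1$, we have $p>N_x$, and (10) gives

$$\max_{\xi,\theta}|V^1(\theta,\xi)-V^0(\theta)|\le\frac CN\sum_{t\ge1}(1+\|y[t]\|)\,\overline W_{0,\lfloor t/T\rfloor}.$$

The series is almost surely finite by Lemma 6(a) and (3). The left side therefore tends to zero, and the same separation proves consistency. ∎

### C.2 Inconsistency

Take the dynamics (2) in Regime I, with $n=q_0$. Let $\chi:\mathbb R^n\to[0,1]$ be smooth, with $\chi(w)=1$ for $\|w\|\le10$ and $\chi(w)=0$ for $\|w\|\ge30$. Replace the output by

$$\hat y[k]=\theta+\sum_{\omega\in\{0,1\}}\chi\big(R(x[k]-\omega e_1)\big)\,(\theta^*+\omega e_1-\theta)\ \in\mathbb R^{N_\theta}.$$

Outside the windows, $\hat y[k]=\theta$.

If $\theta_1\ge18$, the first coordinate of $x[k]$ is at least $18-15-1=2$ for all $k\ge1$, whatever the initial state. The trajectory then avoids the windows. In particular, the data are $y[k]=\theta^*+v[k]$.

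For fixed $\theta$, each step enters a window with conditional probability at most $\pi\le1/4$. By Azuma's inequality, at least half of the states lie outside the windows with probability tending to one. On that event, $V_*(\theta)\ge\|\theta-\theta^*\|^2/2$. The model is thus identifiable.

Let $Q_N=\frac1N\sum_k\|v[k]\|^2$. At every point with $\theta_1\ge18$, the cost is at least

$$Q_N-\Big\|\frac1N\sum_{k=1}^Nv[k]\Big\|^2.\tag{14}$$

Now put $\omega_k=\mathbf 1\{v_1[k]>1/2\}$. Apply Lemma 4 with $j=0$, $\ell=N$ and $w=\omega_Ne_1$, using case (i) if $M=0$ and case (ii) if $M=1$. At the resulting point, $\hat y[k]=\theta^*+\omega_ke_1$ for all $k\le N$. Its cost is

$$Q_N-\frac1N\sum_{k=1}^N\max(2v_1[k]-1,\,0).\tag{15}$$

By the strong law of large numbers, the term subtracted in (14) tends to zero. The term subtracted in (15) tends to $\mathbb E\max(2v_1[1]-1,0)$, which is positive for every $\sigma>0$. Almost surely, for all large $N$, every global minimizer therefore has $\hat\theta_1<18$, whereas $\theta_1^*=19$. ∎
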